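\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\title{A Short Proof of Feature Recovery in\\ Multimodal Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vision-language models are trained on pairs of which many are wrongly matched. \citet{nakada} proved that linear multimodal contrastive learning (MMCL) recovers the shared features at the parametric rate despite such errors. In this paper, (i) we give a proof of about one page, whose only inputs are the Eckart--Young--Mirsky theorem and a scalar inequality for quadratic forms. It treats matched and mismatched pairs together and removes a logarithmic factor from the rate. With the same tools, (ii) we prove their companion theorem on unpaired data, with fewer paired samples, provided that the number of unpaired samples is at most exponential in the latent dimension. This condition is used in the original proof but is missing from the statement, and (iii) we show that the statement fails without it.
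\end{abstract}

\section{Introduction}

Multimodal contrastive learning trains one encoder for each modality so that observations of the same object receive similar representations. Its best known instance is CLIP \citep{radford}. The training pairs are usually collected from the web, and a caption often has little to do with its image. It is therefore natural to ask how much mismatch the method tolerates.

\citet[Theorem 3.1]{nakada} answered this question for linear encoders in a spiked covariance model. If a fraction $\eta$ of the $n$ pairs is correct, the $r$ shared features are recovered with error of order $\eta^{-1}\sqrt{rD\log(n+d_1+d_2)/n}$. Here $d_1,d_2$ are the ambient dimensions, and $D$ is $r$ plus the effective ranks of the noise. This is their main recovery theorem, and it also initializes their method for unpaired data.

The difficulty is to bound the operator norm of a sample cross-covariance by effective ranks. The original proof separates matched pairs, mismatched pairs and sample means, and splits the matched part into four signal and noise blocks. It controls the sums by the matrix Bernstein inequality, after estimating matrix moments of every order, and ends with a Davis--Kahan theorem. It also treats the mismatched terms as independent, although two swapped pairs involve the same two latent vectors.

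Our argument makes no decomposition. We test the whole error matrix $M$ against two independent Gaussian vectors $g$ and $h$. Given $g$ and $h$, the number $g^\top Mh$ is a centered quadratic form in independent variables, whatever the matching is. Given $M$, its $p$-th moment is at least $(p\|M\|/2e)^p$. Computing this moment in both orders, with $p\approx D+\log n$, proves the bound.

\textbf{Our contributions} are the following.
(i) We prove Theorem 3.1 of \citet{nakada} in full, for sub-Gaussian data, arbitrary noise covariances and an arbitrary matching, with $D+\log n$ in place of $D\log(n+d_1+d_2)$. No matrix concentration inequality, net, chaining or Davis--Kahan theorem is used.
(ii) We prove their Theorem 4.1, on $N$ additional unpaired samples, when $\log N\le cr$. The required number of paired samples drops from $D^3/r$ to $D$, up to logarithms.
(iii) We give a counterexample to their Theorem 4.1 as printed, where $\log n\le cr$ is assumed instead.

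Section \ref{sec:svd} reduces feature recovery to an operator norm bound. Sections \ref{sec:noisy} and \ref{sec:unpaired} treat noisy pairs and unpaired data, and Section \ref{sec:disc} concludes. The whole proof of the main theorem is in Appendices \ref{pf:svd}--\ref{pf:main}.

\subsection{Related Works}

\paragraph{Linear Multimodal Contrastive Learning}
The model, the algorithms, the reduction to the singular value decomposition (SVD), and the idea of recovering hidden pairs through a gap in the similarities are due to \citet{nakada}. \citet{pareek} reconstruct the proof of the main theorem, with corrections, for independent Gaussian pairs with isotropic noise. They keep the route through matrix concentration and a Davis--Kahan bound, and they show that the factor $1/\eta$ is necessary for this estimator.

\paragraph{Concentration with Effective Ranks}
Sharp bounds for sample covariances were obtained by \citet{kl} through generic chaining and by \citet{zhiv} through a variational principle. \citet{chen} prove the sharp bound for cross-covariances of independent pairs, using a quadratic empirical process inequality and the majorizing measure theorem. Citing one of these results would shorten the original proof, but would import its hard step.

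\paragraph{Gaussian Test Vectors}
Bounding a norm by moments at Gaussian vectors is not our idea. The lower bound \eqref{eq:lower} is the matrix case of \citet[Lemma 2.2]{dartois}, and up to a constant it follows from \citet{latala}. The closest argument to ours is that of \citet[Theorem 3]{bahmani}, who tests a sum of i.i.d.\ positive semidefinite matrices against one Gaussian vector to obtain an effective rank bound. We combine two test vectors with the Hanson--Wright inequality, so that centering and the dependence caused by mismatches need no separate treatment. The perturbation argument in Lemma \ref{lem:svd} is standard in low-rank estimation; see, for example, \citet{zhangxia}.

\subsection{Notation}

For a matrix $A$, we denote by $\|A\|$, $\|A\|_F$ and $\lambda_k(A)$ its operator norm, Frobenius norm and $k$-th largest singular value. The columns of $P_r(A)$ are its top $r$ right singular vectors, chosen arbitrarily if they are not unique. The effective rank of a covariance matrix is $r(\Sigma)=\tr(\Sigma)/\|\Sigma\|$, and $\Sigma_a$ is the covariance of a random vector $a$. For $U,V$ with $r$ orthonormal columns, $\|\sin\Theta(U,V)\|_F=\|U_\perp^\top V\|_F$, where $U_\perp$ completes $U$ to an orthonormal basis. We write $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The constants $c,C$ and those hidden in $\lesssim$ depend only on the parameters $\sigma,\kappa_z,\kappa_{\tilde z},s_1,s_2$ of Section \ref{sec:model}.

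\section{Multimodal Contrastive Learning and Low-Rank Approximation}\label{sec:svd}

We observe $n\ge2$ pairs $(x_i,\tilde x_i)\in\R^{d_1}\times\R^{d_2}$ and stack them as the rows of $X\in\R^{n\times d_1}$ and $\tilde X\in\R^{n\times d_2}$. Encoders $G_1\in\R^{r\times d_1}$ and $G_2\in\R^{r\times d_2}$ define similarities $s_{ij}=\langle G_1x_i,G_2\tilde x_j\rangle$. For $\rho>0$, the linear contrastive loss is
\begin{equation}\label{eq:loss}
\mathcal L(G_1,G_2)=\frac1{n(n-1)}\sum_{i\ne j}(s_{ij}-s_{ii})+\frac\rho2\|G_1^\top G_2\|_F^2 .
\end{equation}
Let $H=I_n-n^{-1}\mathbf 1\mathbf 1^\top$. The first term equals $-(n-1)^{-1}\sum_{i,j}H_{ij}s_{ij}$. Hence minimizing $\mathcal L$ means maximizing
\begin{equation}\label{eq:obj}
\tr(G_1SG_2^\top)-\frac\rho2\|G_1^\top G_2\|_F^2
\end{equation}
with $S=\bar S:=X^\top H\tilde X/(n-1)$.

The features to be learned are matrices $U_1^*\in\R^{d_1\times r}$ and $U_2^*\in\R^{d_2\times r}$ with orthonormal columns. The error of the encoders is
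\[
\Err(G_1,G_2)=\|\sin\Theta(P_r(G_1),U_1^*)\|_F\vee\|\sin\Theta(P_r(G_2),U_2^*)\|_F ,
\]
which never exceeds $\sqrt r$. The following deterministic lemma controls it.

\begin{lem}\label{lem:svd}
Let $S\in\R^{d_1\times d_2}$, and let $T=U_1^*\Lambda U_2^{*\top}$ with $\Lambda\in\R^{r\times r}$ invertible. Every maximizer of \eqref{eq:obj} satisfies
\[
\|\rho G_1^\top G_2-T\|\le2\|S-T\|,\qquad \Err(G_1,G_2)\le\frac{2\sqrt r\,\|S-T\|}{\lambda_r(T)} .
\]
\end{lem}

\section{Feature Recovery from Noisy Pairs}\label{sec:noisy}

\subsection{Data Generating Process}\label{sec:model}

We use the model of \citet{nakada}:
\begin{equation}\label{eq:model}
x_i=U_1^*\Sigma_z^{1/2}w_i+\Sigma_\xi^{1/2}\zeta_i,\qquad
\tilde x_j=U_2^*\Sigma_{\tilde z}^{1/2}\tilde w_j+\Sigma_{\tilde\xi}^{1/2}\tilde\zeta_j,
\end{equation}
normalized by $\|\Sigma_z\|=\|\Sigma_{\tilde z}\|=1$. The ground-truth pairs form an unknown, fixed, one-to-one matching $\cE\subset\{1,\dots,n\}^2$ of size $n$, and $\tilde w_j=w_i$ for $(i,j)\in\cE$. The coordinates of all the $w_i,\zeta_i,\tilde\zeta_j$ are independent, centered, of unit variance, and sub-Gaussian with parameter $\sigma$. We collect them in one vector $y$, so that \emph{every observation is a linear function of $y$}. If $m$ of the observed pairs $(i,i)$ belong to $\cE$, the distortion rate is $p_n=1-m/n$.

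\subsection{Analysis of the Linear Loss}

The two assumptions are those of the original theorem.

\begin{asm}\label{asm:cond}
The smallest eigenvalues of $\Sigma_z$ and $\Sigma_{\tilde z}$ are at least $\kappa_z^{-2}$ and $\kappa_{\tilde z}^{-2}$, respectively.
\end{asm}

\begin{asm}\label{asm:snr}
The noise satisfies $\|\Sigma_\xi\|\le s_1^{-2}$ and $\|\Sigma_{\tilde\xi}\|\le s_2^{-2}$.
\end{asm}

Define
\[
L=U_1^*\Sigma_z^{1/2}\Sigma_{\tilde z}^{1/2}U_2^{*\top},\qquad
D=r+r(\Sigma_\xi)+r(\Sigma_{\tilde\xi}),\qquad
\varepsilon_n=\sqrt{\frac{D+\log n}{n}},
\]
and $\lambda=(\kappa_z\kappa_{\tilde z})^{-1}$. The model gives $\Sigma_x=U_1^*\Sigma_zU_1^{*\top}+\Sigma_\xi$, and similarly for $\Sigma_{\tilde x}$. Therefore
\begin{gather}
\E\,x_i\tilde x_j^\top=\mathbf 1\{(i,j)\in\cE\}\,L,\qquad \lambda\le\lambda_r(L)\le\|L\|\le1,\label{eq:mean}\\
\|\Sigma_x\|\vee\|\Sigma_{\tilde x}\|\lesssim1,\qquad \tr\Sigma_x\vee\tr\Sigma_{\tilde x}\lesssim D.\label{eq:cov}
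\end{gather}
All the probability needed for the main theorem is in the next statement.

\begin{prop}\label{prop:conc}
Suppose Assumption \ref{asm:snr} holds, and fix $W\in\R^{n\times n}$ with $\|W\|\le1$. With probability at least $1-1/n$,
\[
\frac1n\bigl\|X^\top W\tilde X-\E X^\top W\tilde X\bigr\|\lesssim\varepsilon_n+\varepsilon_n^2 .
\]
\end{prop}

Taking $W=H$ and applying Lemma \ref{lem:svd} gives the main result.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{asm:cond} and \ref{asm:snr} hold and $p_n\le1-\eta$ for some $\eta>0$. With probability at least $1-1/n$, every minimizer of \eqref{eq:loss} satisfies
\[
\Err(G_1,G_2)\lesssim\sqrt r\wedge\frac1\eta\sqrt{\frac{r\,\bigl(r+r(\Sigma_\xi)+r(\Sigma_{\tilde\xi})+\log n\bigr)}{n}} .
\]
If $\varepsilon_n\le1$, then on the same event $\|\rho G_1^\top G_2-(1-p_n)L\|\lesssim\varepsilon_n$.
\end{thm}

Since $D+\log n\le2D\log(n+d_1+d_2)$, this implies Theorem 3.1 of \citet{nakada}. The constants do not depend on $\eta$ or $\rho$, so the case $p_n\to1$ in their appendix is covered as well.

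\section{Feature Recovery with Unpaired Data}\label{sec:unpaired}

Suppose we also have an independent sample $(x_i^u)_{i=1}^N$, $(\tilde x_j^u)_{j=1}^N$ from \eqref{eq:model}, with $N\ge2$ and a hidden matching $\cE^u$. Theorem 4.1 of \citet{nakada} concerns the following procedure, with parameters $\tau>0$ and $\nu>1$.

\paragraph{Step 1.} Minimize \eqref{eq:loss} on the $n$ pairs to get $G_1^{(0)},G_2^{(0)}$, and put $s^u_{ij}=\langle G_1^{(0)}x_i^u,G_2^{(0)}\tilde x_j^u\rangle$.

\paragraph{Step 2.} Call $(i,j)$ a candidate if $s^u_{ij}$ is maximal in its row or in its column. Let $s_{(N)}$ be the similarity of the $N$-th best candidate, and let $\hat\cE^u=\{(i,j):s^u_{ij}\ge s_{(N)}\}$. Output a maximizer $(G_1,G_2)$ of \eqref{eq:obj} with $S$ equal to
\[
\hat S^u=\frac\nu N\sum_{(i,j)\in\hat\cE^u}x_i^u\tilde x_j^{u\top}-\frac1N\sum_{i,j}\beta_{ij}\,x_i^u\tilde x_j^{u\top},
\]
where
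\[
\beta_{ij}=\frac12\,\frac{e^{s^u_{ij}/\tau}}{\sum_k e^{s^u_{ik}/\tau}}+\frac12\,\frac{e^{s^u_{ij}/\tau}}{\sum_k e^{s^u_{kj}/\tau}} .
\]

\begin{asm}\label{asm:unp}
The paired sample has $p_n\le1-\eta$ with $\eta>0$, and for a sufficiently small constant $c>0$,
\[
\varepsilon_n\le c\eta,\qquad \log N\le cr,\qquad \tau\le\frac{c\,\eta\,r}{\rho\log N}.
\]
\end{asm}

Let $B=(\beta_{ij})$, and let $\Pi$ be the permutation matrix of $\cE^u$. The first step already identifies the hidden pairs.

\begin{lem}\label{lem:match}
Suppose Assumptions \ref{asm:cond}, \ref{asm:snr} and \ref{asm:unp} hold. With probability at least $1-1/n-1/N$, we have $\hat\cE^u=\cE^u$ and $\|B-\Pi\|\le2N^{-3}$.
\end{lem}

Consequently the unpaired sample gives the same rate as $N$ correct pairs.

\begin{thm}\label{thm:unp}
Suppose Assumptions \ref{asm:cond}, \ref{asm:snr} and \ref{asm:unp} hold. With probability at least $1-1/n-3/N$, the output of Step 2 satisfies
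\[
\Err(G_1,G_2)\lesssim\sqrt r\wedge\frac{\nu}{\nu-1}\sqrt{\frac{r\,(D+\log N)}{N}} .
\]
\end{thm}

\begin{rem}\label{rem:compare}
To compare hypotheses, regard $\rho$ and $\eta$ as constants, as the original proof does. \citet{nakada} require
\begin{equation}\label{eq:orig}
n\ge\frac{C}{\rho^2}\,\frac{D^3}{r}\,\log N\,\log(n+d_1+d_2),
\end{equation}
which implies our first condition. The restatement in their appendix takes $\tau\lesssim\sqrt{r/\log N}$, which implies our third condition given the second. (Their main text has $\log n$ here.) In place of our second condition they assume $\log n\le cr$, but their proof applies this assumption to the sample of size $N$. Thus Theorem \ref{thm:unp} does not imply their printed statement for all $N$. That statement is false, as Proposition \ref{prop:counter} shows.
\end{rem}

\section{Discussion}\label{sec:disc}

Both recovery theorems follow from one inequality for quadratic forms. At Gaussian test vectors it controls the cross-covariance, and at a single pair of observations it separates true pairs from false ones. Proposition \ref{prop:conc} uses only that the observations are linear in $y$ and uncorrelated within each modality, so it also covers mismatched observations with fresh latent vectors. Its weight matrix must be deterministic, and we make no claim about exact minimizers of the nonlinear CLIP loss. It would also be useful to know what unpaired data can contribute when $\log N\gg r$.

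\appendix

\section{A Counterexample for Large Unpaired Samples}

Here we justify the last claim of Remark \ref{rem:compare}. Nothing in this appendix is used in the other proofs.

\begin{prop}\label{prop:counter}
Let $n=r^4$, $N=8^r$, $\rho=1$ and $\nu=2$. There are models \eqref{eq:model} with $p_n=0$, $D=2r+1$, $d_1+d_2=2r+1$ and $\sigma=\kappa_z=\kappa_{\tilde z}=s_1=s_2=1$ in which, for any $\tau>0$, the output of Step 2 has $\Err(G_1,G_2)\gtrsim1/r$ with probability tending to one as $r\to\infty$.
\end{prop}

For large $r$, these parameters satisfy \eqref{eq:orig} and $\log n\le cr$. The printed theorem would then give an error of order $r^{3/2}8^{-r/2}$.

\begin{proof}
Let the coordinates of $y$ be uniform signs. Take $d_1=r+1$, $d_2=r$, $U_1^*=(e_1,\dots,e_r)$ and $U_2^*=\Sigma_z=\Sigma_{\tilde z}=I_r$. Let $\Sigma_{\tilde\xi}=r^{-4}I_r$, and let $\Sigma_\xi$ be the orthogonal projection onto $e_1+e_{r+1}$. The unpaired observations are then
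\[
x_i^u=(w_i+b_ie_1,\;b_i),\qquad \tilde x_j^u=\tilde w_j+r^{-2}\tilde\zeta_j,\qquad b_i=\tfrac12(\zeta_{i,1}+\zeta_{i,r+1})\in\{-1,0,1\},
\]
and their norms are $O(\sqrt r)$. By Theorem \ref{thm:main}, $\|G_1^{(0)\top}G_2^{(0)}-L\|\lesssim r^{-3/2}$ with probability at least $1-1/n$. For large $r$, every $s^u_{ij}$ is then at distance less than $1/2$ from the integer
\[
k_{ij}=w_i^\top\tilde w_j+b_i\tilde w_{j,1}\le r+1 .
\]
Equality holds exactly when $w_i=\tilde w_j$ and $b_i=\tilde w_{j,1}$.

With probability at least $1-2^r\exp(-N2^{-r-2})$, every sign vector occurs as some $w_i$ with $b_i=w_{i,1}$. Each column then contains a candidate with similarity above $r+1/2$. Hence $s_{(N)}>r+1/2$, and all $K:=|\hat\cE^u|\ge N$ selected pairs have $b_i\tilde w_{j,1}=1$. Since $\sum_{i,j}\beta_{ij}=N$,
\[
N\hat S^u_{r+1,1}\ge2K(1-r^{-2})-N(1+r^{-2})\ge K/2,\qquad N\|\hat S^u\|\lesssim Kr .
\]
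The matrix $\hat S^u$ has rank at most $r$, so $G_1^\top G_2=\hat S^u$ by \eqref{eq:square} below. Its first column $q$ therefore lies in the span of $P_r(G_1)$. As $e_{r+1}$ is orthogonal to $U_1^*$, we get $\Err(G_1,G_2)\ge|q_{r+1}|/\|q\|\gtrsim1/r$.
\end{proof}

\section{Proofs}

We use the two classical results stated in Appendix \ref{sec:aux}, and Markov's inequality in the form $\mathbb P(|Z|>e\|Z\|_{L^p})\le e^{-p}$.

\subsection{Proof of Lemma \ref{lem:svd}}\label{pf:svd}

\begin{proof}
Put $\hat T=\rho G_1^\top G_2$, which ranges over all matrices of rank at most $r$. The objective \eqref{eq:obj} equals
\begin{equation}\label{eq:square}
\frac1{2\rho}\bigl(\|S\|_F^2-\|S-\hat T\|_F^2\bigr).
\end{equation}
By Lemma \ref{lem:eym}, a maximizer has $\|S-\hat T\|\le\|S-T\|$, and so $\|\hat T-T\|\le2\|S-T\|$.

Let $V=P_r(G_1)_\perp$. Since $G_1$ has only $r$ rows, $G_1V=0$, and thus $V^\top\hat T=0$. It follows that
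\[
\lambda_r(T)\,\|V^\top U_1^*\|\le\|V^\top T\|=\|V^\top(T-\hat T)\|\le2\|S-T\| .
\]
Finally $\|V^\top U_1^*\|_F\le\sqrt r\,\|V^\top U_1^*\|$. Transposing gives the same bound for $G_2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:conc}}\label{pf:conc}

\begin{proof}
Let $M=X^\top W\tilde X-\E X^\top W\tilde X$, and let $p$ be the least even integer with $p\ge D+\log n$. Let $g\in\R^{d_1}$ and $h\in\R^{d_2}$ be standard Gaussian vectors, independent of each other and of the data. We bound $\E|g^\top Mh|^p$ from both sides.

\emph{Lower bound.} Condition on $M$, and let $u$ be a top left singular vector, so that $\|M^\top g\|\ge\|M\|\,|u^\top g|$. The $p$-th moment of a standard Gaussian variable is $\gamma_p=(p-1)!!\ge(p/2)!\ge(p/2e)^{p/2}$. Integrating over $h$ and then over $g$ gives
\begin{equation}\label{eq:lower}
\E|g^\top Mh|^p=\gamma_p\,\E\|M^\top g\|^p\ge\gamma_p^2\,\E\|M\|^p\ge\Bigl(\frac p{2e}\Bigr)^p\,\E\|M\|^p .
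\end{equation}

\emph{Upper bound.} Condition on $g$ and $h$. The vectors $Xg$ and $\tilde Xh$ are linear in $y$, with covariances $(g^\top\Sigma_xg)I_n$ and $(h^\top\Sigma_{\tilde x}h)I_n$. Since $\|W\|\le1$ and $\|W\|_F\le\sqrt n$, inequality \eqref{eq:hw} gives
\begin{equation}\label{eq:upper}
\E\bigl[\,|g^\top Mh|^p\bigm|g,h\bigr]^{1/p}\lesssim(\sqrt{np}+p)\,(g^\top\Sigma_xg)^{1/2}(h^\top\Sigma_{\tilde x}h)^{1/2}.
\end{equation}
By \eqref{eq:cov}, $\tr\Sigma_x\lesssim p$ and $\|\Sigma_x\|_F^2\le\|\Sigma_x\|\tr\Sigma_x\lesssim p$. Applying \eqref{eq:hw} to $g$ itself, we obtain
\[
\|g^\top\Sigma_xg\|_{L^{p/2}}\lesssim\tr\Sigma_x+\sqrt p\,\|\Sigma_x\|_F+p\|\Sigma_x\|\lesssim p,
\]
and likewise for $h$. As $g$ and $h$ are independent, \eqref{eq:upper} yields $\|g^\top Mh\|_{L^p}\lesssim p\,(\sqrt{np}+p)$.

Comparing with \eqref{eq:lower} cancels the factor $p$ and leaves
\[
(\E\|M\|^p)^{1/p}\lesssim\sqrt{np}+p\lesssim n(\varepsilon_n+\varepsilon_n^2).
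\]
Markov's inequality finishes the proof, because $e^{-p}\le1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
Since $\Err\le\sqrt r$ and $\eta\le1$, we may assume $\varepsilon_n\le1$. By \eqref{eq:mean},
\[
\E\bar S=\frac1{n-1}\sum_{(i,j)\in\cE}H_{ij}\,L=\frac{m-1}{n-1}\,L=(1-p_n)L-\frac{p_n}{n-1}\,L .
\]
The matrix $H$ is a projection, so Proposition \ref{prop:conc} applies with $W=H$. With probability at least $1-1/n$,
\[
\|\bar S-(1-p_n)L\|\lesssim\varepsilon_n+\frac1{n-1}\lesssim\varepsilon_n .
\]
Both claims follow from Lemma \ref{lem:svd} with $T=(1-p_n)L$, for which $\lambda_r(T)\ge\eta\lambda$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:match}}

\begin{proof}
Let $A=\rho G_1^{(0)\top}G_2^{(0)}/(1-p_n)$, a matrix of rank at most $r$. By Theorem \ref{thm:main} and $\varepsilon_n\le c\eta$, we have $\|A-L\|\le\lambda/2$ with probability at least $1-1/n$. Condition on a paired sample for which this holds. Then $\|A\|\le2$ and $\|A\|_F\le2\sqrt r$. Writing the SVD of $L$ as $\sum_{k\le r}\ell_ku_kv_k^\top$,
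\[
\mu:=\tr(A^\top L)=\sum_{k\le r}\ell_k\,u_k^\top Av_k\ge\sum_{k\le r}\ell_k(\ell_k-\lambda/2)\ge r\lambda^2/2 .
\]
By \eqref{eq:mean}, the rescaled similarity $t_{ij}=x_i^{u\top}A\tilde x_j^u=\rho s^u_{ij}/(1-p_n)$ has mean $\mu\Pi_{ij}$. Apply \eqref{eq:hw} with $p=3\log N$, then Markov's inequality and a union bound over the $N^2$ pairs. With probability at least $1-1/N$,
\[
\max_{i,j}|t_{ij}-\mu\Pi_{ij}|\le C\bigl(\sqrt{r\log N}+\log N\bigr)\le\mu/4,
\]
where the last step uses $\log N\le cr$. On this event, the similarity $s^u_{ij}$ of every true pair exceeds that of every false pair by at least
\[
\frac{\eta\mu}{2\rho}\ge\frac{\eta r\lambda^2}{4\rho}\ge4\tau\log N .
\]
Each row and each column contains exactly one true pair. Hence the candidates are the $N$ true pairs, no false pair reaches $s_{(N)}$, and $\hat\cE^u=\cE^u$.

In both fractions defining $\beta_{ij}$, a false pair has weight at most $N^{-4}$, and so a true pair has weight at least $1-N^{-3}$. The part of $B-\Pi$ supported on $\cE^u$ and the part supported off $\cE^u$ therefore each have norm at most $N^{-3}$.
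\end{proof}

\subsection{Proof of Theorem \ref{thm:unp}}

\begin{proof}
We may assume $\varepsilon_N\le1$. Let $X,\tilde X$ now denote the unpaired data matrices. On the event of Lemma \ref{lem:match},
\[
\hat S^u-(\nu-1)L=(\nu-1)\Bigl(\frac1NX^\top\Pi\tilde X-L\Bigr)+\frac1NX^\top(\Pi-B)\tilde X .
\]
Since $\E X^\top\Pi\tilde X=NL$, Proposition \ref{prop:conc} with $W=\Pi$ bounds the norm of the first term by $C(\nu-1)\varepsilon_N$, with probability at least $1-1/N$.

The second term has norm at most $2N^{-4}\|X\|_F\|\tilde X\|_F$. By \eqref{eq:cov} and the Cauchy--Schwarz inequality, $\E\|X\|_F\|\tilde X\|_F\lesssim ND$. By Markov's inequality, with probability at least $1-1/N$ this norm is at most $CD/N^2\le C\varepsilon_N$.

Thus $\|\hat S^u-(\nu-1)L\|\lesssim\nu\varepsilon_N$, and Lemma \ref{lem:svd} with $T=(\nu-1)L$ concludes the proof.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

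These are the only two results that we quote.

\begin{lem}[Eckart--Young--Mirsky]\label{lem:eym}
Among matrices of rank at most $r$, any one nearest to $S$ in Frobenius norm is a truncated SVD of $S$, and it is also nearest to $S$ in operator norm.
\end{lem}

\begin{lem}[Hanson--Wright; {\citealp[Theorem 1.1]{rv}}]\label{lem:hw}
Let $y$ have independent centered coordinates that are sub-Gaussian with parameter $\sigma$. For every fixed square matrix $K$ and $t\ge0$,
\[
\mathbb P\bigl(|y^\top Ky-\E y^\top Ky|>t\bigr)\le2\exp\Bigl[-c_\sigma\Bigl(\frac{t^2}{\|K\|_F^2}\wedge\frac t{\|K\|}\Bigr)\Bigr],
\]
where $c_\sigma>0$ depends only on $\sigma$.
\end{lem}

Integrating the tail bounds the $L^p$ norm of the deviation by $C(\sqrt p\,\|K\|_F+p\|K\|)$ for all $p\ge1$. Suppose the coordinates of $y$ have unit variance, and let $a=Py$ and $b=Qy$ for fixed matrices $P,Q$. Then $\|P\|^2=\|\Sigma_a\|$ and $\|Q\|^2=\|\Sigma_b\|$. For any fixed $W$, the choice $K=P^\top WQ$ gives the form used above:
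\begin{equation}\label{eq:hw}
\|a^\top Wb-\E a^\top Wb\|_{L^p}\lesssim\|\Sigma_a\|^{1/2}\|\Sigma_b\|^{1/2}\bigl(\sqrt p\,\|W\|_F+p\|W\|\bigr).
\end{equation}

\begin{rem}
For Theorem \ref{thm:main}, Lemma \ref{lem:hw} is only a convenience, and the scalar Bernstein inequality for independent sub-exponential variables suffices. After diagonalization, $g^\top\Sigma_xg$ is a sum of such variables. For \eqref{eq:upper} with $W=H$, rescale $a=Xg$ and $b=\tilde Xh$ to have coordinates of unit variance, and write $a^\top Hb=\sum_ia_ib_i-n\bar a\bar b$. The last term has $L^p$ norm $O(p)$, because $\sqrt n\,\bar a$ and $\sqrt n\,\bar b$ are sub-Gaussian. The graph joining $i\ne j$ when $(i,j)\in\cE$ has degree at most two, so it can be colored with three colors. Within each color the products $a_ib_i$ are independent, and Bernstein's inequality gives the bound $\sqrt{np}+p$. This is the coloring device of \citet{janson}.
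\end{rem}

\end{document}
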